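# Exact Self-Multiplication via Plain Transformer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a transformer can multiply coordinates of the same token exactly. Wu et al. (2024) held that it cannot, and added an element-wise multiplication layer (EWML) to run backpropagation in context. We show that at every fixed context length $n$, a ReLU transformer without positional encodings computes an EWML with zero error. Three attention layers suffice. For large $n$ two do not, and squaring with three takes $\Theta(n)$ heads, whatever the embedding dimension and the size of the MLPs. The cost is paid only once: all EWMLs in a network can be removed with three extra attention layers, logarithmically many extra MLP layers and polynomial width. This gives error-free in-context gradient descent on deep networks with spline activations. In contrast, a fixed ReLU transformer squares exactly at only finitely many lengths, and a Softmax transformer at none.

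## 1 Introduction

We examine the one nonstandard component of in-context deep learning. Wu et al. (2024) approximate $L$ gradient steps on an $N$-layer network with $(2N+4)L$ layers. Their backward pass multiplies numbers stored in the same token. For this they introduce the EWML, and they state without proof that attention and MLP layers cannot do the job (their Definition 6 and Remark 3). An MLP can approximate a product (Yarotsky, 2017), so the substance of this statement concerns exact computation.

> **Question 1.** Does the EWML let a ReLU transformer compute anything new? If not, what does it cost to remove?

There is good reason to expect that it does. With keys and values held fixed, every standard layer is piecewise linear in the query. Any curvature must come from the token's own effect on the context. Using this effect raises two difficulties.

- **(C1)** Without positional encodings, a token must separate its own contribution from those of tokens that are equal or arbitrarily close to it.
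- **(C2)** Vector-valued tokens cannot be put in a canonical order continuously (Dym et al., 2024), while every transformer is continuous.

We overcome both. The impossibility statement turns out to be false at each fixed length, and true if one network must serve infinitely many lengths.

**Contributions.**

- **Exact Removal.** Three attention layers replace one EWML (Theorem 1). Three additional attention layers remove all EWMLs and all positional information from any network computing an equivariant map (Theorem 2). Earlier exact constructions use positional information (Lai et al., 2024) or Boolean inputs (Bhattacharyya, 2026).
- **Matching Lower Bounds.** For large $n$, squaring needs three attention layers, and with three it needs $\Omega(n)$ heads (Theorem 3). We also determine the possible sets of lengths at which one transformer squares (Theorem 4).
- **Softmax Transformers.** No Softmax transformer with ReLU MLPs computes a nonlinear polynomial on any open set (Theorem 5). Liu et al. (2025) ruled out squaring for one layer with one head.

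**Organization.** Section 2 defines the models. Sections 3–5 give the constructions, the lower bounds and the Softmax result. Appendix A discusses earlier work and limitations, Appendix B collects ReLU gadgets, and Appendix C contains all proofs.

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\sigma(u)=\max(u,0)$. The sorted entries of $x\in\mathbb R^n$ are $x_{(1)}\le\dots\le x_{(n)}$. A map of $Z=[z_1,\dots,z_n]$ is *equivariant* if it commutes with permutations of the columns. Outside Theorem 4, we assume $n\ge2$.

## 2 Preliminaries: Plain Transformers and Element-Wise Multiplication

We use the layers of Bai et al. (2023) and Wu et al. (2024).

**Definition 1 (Layers).** On token states $h_1,\dots,h_n$, set

$$
\begin{aligned}
\mathrm{Attn}:&\quad h_i\mapsto h_i+\frac1n\sum_{m}\sum_{s=1}^n\sigma(\langle Q_mh_i,K_mh_s\rangle)\,V_mh_s,\\
\mathrm{MLP}:&\quad h_i\mapsto h_i+W_2\,\sigma(W_1h_i),\\
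\mathrm{EWML}:&\quad h_i\mapsto h_i+\sum_m\langle Q_mh_i,K_mh_i\rangle\,V_mh_i .
\end{aligned}
$$

The index $m$ runs over *heads*, and $\langle Q_mh_i,K_mh_s\rangle$ is a *score*.

**Definition 2 (Plain and Extended Transformers).** A *plain transformer* consists of a token-wise affine embedding, a sequence of attention and MLP layers, and a token-wise linear readout.

An *extended transformer* may also contain EWMLs. Its token-wise weights may depend on $i$, and its attention weights on $(i,s)$. This covers positional encodings and masks.

The *depth* is the total number of layers. The *width* is the largest dimension or number of heads that occurs.

**Problem 1 (Exact Self-Multiplication).** A transformer *squares at length $n$* if it outputs $x_i^2$ at token $i$ for all $i\in[n]$ and $x\in[0,1]^n$. One EWML does this at every length. Determine which plain transformers do so.

## 3 Exact Removal of Element-Wise Multiplication Layers

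**Overview of the Construction.**

- **Step 1.** We sort scalar tokens exactly. The final decoder is positively homogeneous, so the last attention layer can also multiply the result by the query. This resolves (C1).
- **Step 2.** We produce many candidate orderings of vector tokens, most of which are exact.
- **Step 3.** We run the given network on each candidate and take a median. This resolves (C2).

### 3.1 One Multiplication Layer

**Step 1.** We begin with scalar tokens.

**Lemma 1 (Sorting with a Multiplier).** There is a plain transformer that, for every $x\in[0,1]^n$, gives token $i$ the numbers

$$x_{(j)}^p\quad\text{and}\quad x_i\,x_{(j)}^p\qquad(j\in[n],\ p\in\{1,2\}).$$

It has $O(\log n)$ MLP layers, width $\mathrm{poly}(n)$, and three attention layers with $1$, $2n+1$ and $4$ heads.

*Proof Sketch.* Well-separated clusters of tokens form a tree. Attention computes the difference between the means of a cluster and its parent, and these differences telescope to $x_{(j)}^p$. Appendix C.1 has the details.

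**Theorem 1 (Three Attention Layers Replace an EWML).** Let $\varphi:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most three, such as an EWML. Some plain transformer outputs $\varphi(z_i)$ at every token $i$, for all $Z\in[0,1]^{d\times n}$. It has three attention layers, $O(\log n)$ MLP layers and width $\mathrm{poly}(n,d)$. For squaring, $2n+6$ heads in total suffice.

The proof is in Appendix C.2.

**Remark 1 (Constant Total Depth).** Every ReLU network equals one with two hidden layers (Brunck et al., 2026, Theorem 1). Our construction uses two token-wise ReLU networks. If the width is unrestricted, seven layers therefore suffice for every $n$.

### 3.2 Entire Networks

**Step 2.** No single ordering is continuous, but a majority of correct orderings is enough.

**Lemma 2 (Majority of Exact Orderings).** Let $R=2n^2d+1$. There is a plain transformer that gives every token the same matrices $Z^1,\dots,Z^R\in\mathbb R^{d\times n}$. For each $Z\in[0,1]^{d\times n}$, more than half of them are column permutations of $Z$. It has three attention layers, $O(\log n)$ MLP layers and width $\mathrm{poly}(n,d)$.

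The proof is in Appendix C.3.

**Step 3.** A single attention layer multiplies numbers on which all tokens agree. This yields our main construction.

**Theorem 2 (Removal at Additive Cost).** Suppose an extended transformer of depth $T$ and width $W$ computes an equivariant map $\Phi$ on $[0,1]^{d\times n}$. Let $A$ be its total number of attention layers and EWMLs. Then a plain transformer computes $\Phi$ exactly with

$$A+3\ \text{attention layers},\qquad \text{depth } T+O(\log(nd)),\qquad \text{width } \mathrm{poly}(n,W).$$

**Corollary 2.1 (Exact Expressivity).** On $[0,1]^{d\times n}$, plain transformers compute precisely the equivariant maps whose entries are built from the input entries and constants by finitely many sums, products and maxima.

**Corollary 2.2 (In-Context Deep Learning without EWMLs).** Consider bounded prompts with $n$ examples in dimension $d$ and one query.

1. The network in Theorem 1 of Wu et al. (2024) has the same output as a plain transformer of depth $(2N+4)L+O(\log(nd))$.
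2. Fix a $C^1$ activation with finitely many polynomial pieces, the squared loss, a box of parameters, a step size and an initialization. A plain transformer of depth $O(NL+\log(nd))$ and polynomial width outputs the $L$-th projected gradient iterate of an $N$-layer network with zero error.

Appendix C.4 proves the theorem and both corollaries.

## 4 Lower Bounds for Self-Multiplication

For squaring, Theorem 1 is optimal in attention layers and, up to a constant factor, in heads.

**Theorem 3 (Three Layers and Linearly Many Heads).** Suppose a plain transformer with three attention layers squares at length $n$. If its second attention layer has $M$ heads, then

$$n<1200\,(M+1).$$

For $n\ge1200$, no plain transformer with at most two attention layers squares at length $n$. Both statements allow any embedding dimension, any real weights, and any number and size of MLP layers.

*Proof Sketch.* A tight group of tokens passes through the first attention layer and all MLPs with a uniform activation pattern, apart from boundedly many tokens. Each head of the second layer splits the group at most once. If a large group remains, the output is a low-degree polynomial in the multiplicity of a token. At multiplicity zero, this polynomial is affine in that token's value. Appendix C.5 has the details.

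Dependence on the length is unavoidable at any depth.

**Theorem 4 (Lengths of Exactness).** Let $S$ be the set of lengths at which a fixed plain transformer of depth $T$ and width $W$ squares.

1. Every $n\in S$ satisfies $n\le(4W)^T\,3^{T(T+1)/2}$.
2. The sets $S$ that occur are exactly the finite sets closed under taking divisors.

In particular, constant depth forces width $n^{\Omega(1)}$. The proof is in Appendix C.6.

## 5 Self-Multiplication with Softmax Transformers

Now replace the attention weights $\sigma(\cdot)/n$ by a Softmax over a fixed nonempty set of keys for each query. We allow position-dependent weights but no EWMLs.

**Theorem 5 (Softmax Cannot Multiply).** If an output entry of such a transformer agrees with a polynomial on a nonempty open set, that polynomial is affine.

Thus the EWML does add exact expressive power to Softmax transformers. The proof is in Appendix C.7.

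## 6 Conclusion

At a fixed length, the EWML adds no expressive power to ReLU transformers. One EWML is worth exactly three attention layers once $n\ge1200$, and a whole network pays this overhead only once. What the layer does provide is exact multiplication at a size independent of the context length.

---

# Supplementary Material

## A Related Work and Limitations

### A.1 Related Work

**Multiplication in Transformers.** Akyürek et al. (2023) and Takeshita and Imaizumi (2025) approximate products inside MLPs. Giannou et al. (2023) program arithmetic using positional encodings. The closest exact result is that of Lai et al. (2024), who realize all functions generated by sums, products and maxima as ReLU encoders. Their bias matrices depend on position. Corollary 2.1 shows that equivariance is the only restriction left when this dependence is removed. Liu et al. (2025, Theorem D.31) show that one causal Softmax head cannot square. Theorem 5 covers every depth and width, with MLPs.

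**The Cost of Symmetry (Bhattacharyya, 2026).** This work converts networks into symmetric ones by extracting an ordered copy of the input and running the network on it. We follow the same plan. Its overhead in parameters is nearly linear, which is smaller than ours. Our result differs in two ways:

- **Real Inputs.** That extraction proceeds bit by bit on Boolean inputs. Ours is exact on a real cube, where tokens can be arbitrarily close.
- **Constant Interaction.** We use three rounds of attention, independently of $n$ and $d$.

**Borrowed Techniques.** Sorted projections appear in Balan et al. (2022) and Dym et al. (2024). Lu et al. (2021) use medians to remove the failure regions of a ReLU construction. Our look-up formula is McShane's (1934). Amir et al. (2023) and Reshef and Dym (2025) use nearly tied inputs to show that a single piecewise linear pooling is not injective. Treating multiplicities as polynomial variables goes back to Minsky and Papert (1969). The piece count in Theorem 4 follows Bartlett et al. (1998).

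### A.2 Limitations

- The results concern representation in exact arithmetic. They say nothing about training.
- Lemma 1 uses weights as large as $n^{O(n)}$, and we have not optimized its polynomial width.
- The head bound is specific to three attention layers. At larger depth, a gap remains between Theorems 1 and 4.

## B Supplementary Background: ReLU Gadgets

The embedding supplies a constant coordinate and any number of zero coordinates. By writing into fresh coordinates, $k$ MLP layers implement any token-wise ReLU network with $k$ hidden layers. Constructions on disjoint coordinates run in parallel. At fixed length, the value matrices absorb the factor $1/n$.

A binary tree computes the minimum or maximum of $m$ numbers in depth $O(\log m)$. The median also has depth $O(\log m)$ and polynomial size, because

$$y_{(1)}+\dots+y_{(j)}=\max_i\Big(jy_i-\sum_s\sigma(y_i-y_s)\Big).$$

Finally, define

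$$\mathrm{clip}(u,w)=\sigma(u+w)-\sigma(u-w)-w.$$

This equals $u$ if $|u|\le w$, and $0$ if $w=0$. All these operations are positively homogeneous.

## C Proofs of Main Text

### C.1 Proof of Lemma 1

By equivariance, we may analyze the construction for $x_1\le\dots\le x_n$. Put $g_l=x_{l+1}-x_l$ and $g_0=g_n=\infty$. For a nonempty interval $J=(a,b]=\{a+1,\dots,b\}$, define

$$o(J)=\min(g_a,g_b),\qquad \delta(J)=\sum_{a<l<b}g_l,\qquad \mu_p(J)=\frac1{|J|}\sum_{s\in J}x_s^p .$$

Call $J$ *isolated* if $o(J)\ge2n\,\delta(J)$.

**The first two attention layers.** The first computes $F_i=\sum_s\sigma(x_i-x_s)$, which satisfies $F_{l+1}-F_l=lg_l$. The second has one head for each $\lambda\in\{0,\frac12,1,\dots,n\}$ and computes

$$\Psi_i^e(\lambda)=\sum_s\sigma\big(F_i-F_s-\lambda(x_i-x_s)\big)\,x_s^e,\qquad e\in\{0,1\}.$$

Its score is

$$\sum_{k=s}^{i-1}(k-\lambda)g_k\quad(s<i),\qquad\qquad \sum_{k=i}^{s-1}(\lambda-k)g_k\quad(s>i).\tag{1}$$

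**Centering an isolated interval.** Let $I=(a,b]$ be isolated and $i\in I$. Take $\lambda\in[a+\frac12,a+1]$. By (1), the score is nonnegative for $a<s<i$ and nonpositive for $s>i$. For $s\le a$ it is at most $-g_a/2+n\delta(I)\le0$. Symmetrically, for $\lambda\in[b-1,b-\frac12]$ it is nonnegative for $i<s\le b$ and nonpositive otherwise.

For every interval $I=(a,b]$, each token forms

$$c^e_{I,i}=\frac2{|I|}\Big[\Psi^e_i(a+\tfrac12)-\Psi^e_i(a+1)+\Psi^e_i(b-1)-\Psi^e_i(b-\tfrac12)\Big].$$

When $I$ is isolated and $i\in I$, the signs above give

$$c^e_{I,i}=\frac1{|I|}\sum_{s\in I}(x_i-x_s)x_s^e,\qquad |c^e_{I,i}|\le\delta(I).\tag{2}$$

**Membership and approximate gaps.** For an integer $0\le l\le n$, let $\tau=x_i-x_{l+1}$ if $i>l$, and $\tau=x_l-x_i$ if $i\le l$. By (1), every score at $\lambda=l$ is at most $n\tau$. The score of $s=l+1$, respectively $s=l$, is at least $\tau$. Hence

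$$\tau\le\Psi_i^0(l)\le n^2\tau.\tag{3}$$

In particular, $\Psi_i^0(i-1)=\Psi_i^0(i)=0$. For $J=(a,b]\ne[n]$, let $w_{J,i}$ be the minimum of $\Psi^0_i(l)$ over integers $l\in[0,n]\setminus[a,b]$. Then

$$w_{J,i}=0\quad(i\notin J),\qquad\qquad w_{J,i}\ge o(J)\quad(i\in J).\tag{4}$$

For $1\le a<n$, define

$$\gamma_a=\sum_i\sigma\big(w_{(a,n],i}-n^2\Psi_i^0(a)\big).$$

The terms with $i\le a$ vanish, and the term $i=a+1$ is at least $g_a$. For $i>a$, (3) gives $w_{(a,n],i}\le n^2(x_i-x_a)$ and $\Psi^0_i(a)\ge x_i-x_{a+1}$. So every term is at most $n^2g_a$, and

$$g_a\le\gamma_a\le n^3g_a.\tag{5}$$

**The third attention layer.** Let $C=4(4n^4)^{n+1}$. For intervals $J\subsetneq I$, set $\hat c^{\,e}_{I,J,s}=\mathrm{clip}(c^e_{I,s},Cw_{J,s})$ and

$$E^1_{I,J}=\frac1{|J|}\sum_s\hat c^{\,0}_{I,J,s},\qquad E^2_{I,J}=\frac1{|J|}\sum_s\big(x_s\hat c^{\,0}_{I,J,s}+\hat c^{\,1}_{I,J,s}\big).$$

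Let $P$ list all $\gamma_a$, all $E^p_{I,J}$ and both $\mu_p([n])$. Then $P=\sum_s(\phi_s+x_s\phi'_s)$, where token $s$ computes $\phi_s$ and $\phi_s'$ by a ReLU network. Four heads with the nonnegative scores $1,x_s,x_i,x_ix_s$ give token $i$ both $P$ and $x_iP$.

It remains to find a positively homogeneous ReLU network that maps $P$ to the numbers $x_j^p$. Applied to $x_iP$, it will return $x_ix_j^p$.

**A tree of clusters.** Define $\tilde o$ and $\tilde\delta$ like $o$ and $\delta$, with $\gamma$ in place of $g$ and $\gamma_0=\gamma_n=\infty$. For each integer $\kappa\in[2n^4,2n^4+2n^2]$ and each $J\ne[n]$, put

$$\Delta(J)=\tilde o(J)-\kappa\,\tilde\delta(J).$$

The *clusters* for $\kappa$ are $[n]$ and the intervals with $\Delta(J)>0$. By (5), clusters are isolated.

Two clusters are nested or disjoint. Otherwise they are $(a,b]$ and $(a',b']$ with $a<a'<b<b'$, which forces $\gamma_b>\gamma_{a'}>\gamma_b$. So the clusters form a tree. The set $\{s:x_s=x_j\}$ is a cluster, so the smallest cluster containing $j$ has $\mu_p=x_j^p$.

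Let $I$ be the parent of $J$. Grow an interval from $J$ by repeatedly adding the token across its smaller boundary gap, measured by $\gamma$. The boundary gaps of $I$ exceed its interior gaps, so the process stays inside $I$ until it reaches $I$. After one step, $\tilde\delta\le2\tilde o(J)$. Each later step starts from a non-cluster and multiplies $\tilde\delta$ by at most $1+\kappa\le4n^4$. Thus

$$\delta(I)\le\tilde\delta(I)\le(4n^4)^n\,\tilde o(J).\tag{6}$$

By (4)–(6), $Cw_{J,s}\ge\delta(I)$ for $s\in J$. Hence (2) and (4) give

$$E^p_{I,J}=\mu_p(J)-\mu_p(I),\qquad |E^p_{I,J}|\le2\delta(I).\tag{7}$$

**Selecting the edges of the tree.** For any intervals $J\subsetneq I$, define

$$\pi_{I,J}=\sigma\Big(\min\big(\{\Delta(J),\Delta(I)\}\cup\{-\Delta(J'):J\subsetneq J'\subsetneq I\}\big)\Big),$$

omitting $\Delta(I)$ when $I=[n]$. This vanishes unless $I$ is the parent of the cluster $J$.

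Call $\kappa$ *good* if $|\Delta(J')|\ge\tilde\delta(J')/2$ for all $J'\ne[n]$. Each of the at most $n^2$ intervals violates this for at most one integer $\kappa$. So a majority of the $2n^2+1$ values are good.

Let $\kappa$ be good and let $I$ be the parent of $J$. Then $\tilde o(J)=\Delta(J)+\kappa\tilde\delta(J)\le(1+2\kappa)\Delta(J)$. Also, every $J'\supsetneq J$ has $\tilde\delta(J')\ge\tilde o(J)$, so all other entries in the minimum are at least $\tilde o(J)/2$. Hence $\pi_{I,J}\ge\tilde o(J)/(8n^4)$, and (6) gives $C\pi_{I,J}\ge2\delta(I)$.

For good $\kappa$, (7) now telescopes along the clusters containing $j$:

$$\mu_p([n])+\sum_{I,J:\ j\in J\subsetneq I}\mathrm{clip}\big(E^p_{I,J},C\pi_{I,J}\big)=x_j^p .$$

The decoder outputs the median of the left side over $\kappa$. By Appendix B, it is positively homogeneous, and both token-wise networks have depth $O(\log n)$ and polynomial size. ∎

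### C.2 Proof of Theorem 1

For $p\in\{1,2\}$ and $x\in[0,1]^n$,

$$x_i^{p+1}=\min_j\Big(x_i\,x_{(j)}^p+2\,|x_i-x_{(j)}|\Big).$$

Indeed, $t\mapsto x_it^p$ is $2$-Lipschitz on $[0,1]$, and some $x_{(j)}$ equals $x_i$. So Lemma 1 yields squares and cubes.

Every monomial of degree at most three is a product $abc$ of affine forms in $z_i$, and

$$24abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3+(a-b-c)^3 .$$

Write each form on the right as $\alpha x+\beta$, where $x$ is affine in $z_i$ and takes values in $[0,1]$. Its cube is a linear combination of $1,x,x^2,x^3$. Run these $O(d^3)$ scalar constructions in parallel. ∎

### C.3 Proof of Lemma 2

Let $\theta_r=(1,r,\dots,r^{d-1})$ for $r\in[R]$. Any $d$ of these vectors are linearly independent. So there is $\epsilon>0$ such that, for every $v\ne0$, at most $d-1$ indices satisfy $|\langle\theta_r,v\rangle|\le\epsilon\|v\|_\infty$. Consequently, all but at most $\binom n2(d-1)<R/2$ indices satisfy

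$$|\langle\theta_r,z_i-z_s\rangle|>\epsilon\|z_i-z_s\|_\infty\quad\text{whenever }z_i\ne z_s.\tag{8}$$

After affine rescaling, apply Lemma 1 in parallel to the projections onto all $\theta_r$ and $\theta_r+\epsilon e_k$, where $e_k$ is the $k$-th unit vector. Set

$$Z^r[k,j]=\frac1\epsilon\Big(\big((\theta_r+\epsilon e_k)^\top Z\big)_{(j)}-\big(\theta_r^\top Z\big)_{(j)}\Big).$$

Under (8), a permutation $\rho$ that sorts $\theta_r^\top Z$ also sorts all $d$ perturbed projections. Then $Z^r[k,j]=z_{\rho(j)}[k]$. ∎

### C.4 Proof of Theorem 2 and Its Corollaries

Apply Lemma 2. For each $r$, every token will store the entire array $(h_1,\dots,h_n)$ of states of the extended transformer on input $Z^r$. Initially this array is affine in $Z^r$.

An MLP layer is simulated by one MLP layer. For an attention layer, use one head for each triple $(m,i,s)$. Its query and key read $Q_mh_i$ and $K_mh_s$ from the array, and its value writes $V_mh_s/n$ into slot $i$. All tokens hold the same array, so the average over keys returns exactly the required term. An EWML is simulated in the same way, using $u=\sigma(u)-\sigma(-u)$. After $T$ layers, every token holds the output $Y^r$ of each run.

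The map $\Phi$ is a composition of locally Lipschitz maps. It is therefore $\Lambda$-Lipschitz on the cube in the entrywise maximum norm, for some $\Lambda$. Swapping two columns and using equivariance gives

$$\big|\Phi(Z)[k,i]-\Phi(Z)[k,s]\big|\le\Lambda\|z_i-z_s\|_1 .$$

Whenever $Z^r=[z^r_1,\dots,z^r_n]$ is a column permutation of $Z$, it follows that

$$\Phi(Z)[k,i]=\min_j\big(Y^r[k,j]+\Lambda\|z_i-z^r_j\|_1\big).$$

Token $i$ outputs the median of the right side over $r$. This takes $O(\log(nd))$ MLP layers and proves Theorem 2.

*Corollary 2.1.* Every plain transformer has the stated form. Conversely, one position-dependent attention layer copies the whole input into each token. EWMLs and MLPs then evaluate the given expressions, and Theorem 2 applies.

*Corollary 2.2.* The tokens are $z_i=(x_i,y_i,t_i)$, where $t_i$ flags the examples. Rescale them to a unit cube. Part 1 follows from Theorem 2, since all three layers of Definition 1 are equivariant.

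For part 2, the activation and its derivative are continuous piecewise polynomials in one variable. Each has the form $q_0(u)+\sum_k\sigma(u-\tau_k)q_k(u)$ with polynomials $q_k$. After the prompt is copied into each token, a forward and backward pass therefore takes $O(N)$ EWMLs and MLP layers. Projection onto a box takes one MLP layer. With the risk written as $\frac1{2n}\sum_it_i\,\ell(f(w,x_i),y_i)$, the iterates are invariant under permutations of the tokens. Apply Theorem 2. ∎

### C.5 Proof of Theorem 3

A *gate* is one occurrence of $\sigma$. MLP gates carry a token index $i$, and attention gates carry a pair $(i,s)$. A *pattern* declares each gate in an initial segment of the network on or off. Replacing these gates by the identity or by zero gives the *frozen* network. After $t$ attention layers, its states are polynomials in $x$ of degree at most $3^t$.

A pattern is *valid* on a set if, throughout that set, its on gates have nonnegative arguments and its off gates have nonpositive arguments. There the frozen and true states agree.

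A pattern is *homogeneous* on an interval $B\subseteq[n]$ if:

- **(H1)** A gate with exactly one index in $B$ keeps its status when that index moves within $B$.
- **(H2)** Each head is of one of two types. Either all its gates in $B\times B$ have the same status, or its frozen scores at $(i,i)$, $i\in B$, are identically zero and the status of its other gates in $B\times B$ depends only on whether $s<i$.

Homogeneity passes to subintervals.

**Lemma 3 (Multiplicities as Variables).** Take a pattern through $t$ attention layers that is homogeneous on $B$. Split $B$ into consecutive groups of positive sizes $k_0,\dots,k_e$, and give group $r$ the value $y_r$. The frozen states are constant on groups. For fixed $e$, they are given by polynomials in $k$, $y$ and the inputs outside $B$, of degree at most $(3^t-1)/2$ in $k$. At $k_0=0$, the polynomial for group $0$ is affine in $y_0$, and all the others are independent of $y_0$.

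*Proof.* Induct over the layers. A frozen MLP acts linearly, and identically within each group. In an attention layer, the keys of group $r$ contribute $k_r$ times a single term, which is linear in the query state and quadratic in the key state. For a head of the second type, terms within one group have score zero, and we omit them. So the degree bound in $k$ passes from $\nu$ to $3\nu+1$. At $k_0=0$, group $0$ contributes no keys, and its own state is updated linearly. ∎

We now use coordinates $x_1,g_1,\dots,g_{n-1}$, where $g_l=x_{l+1}-x_l$. The *gaps of $B$* are the $g_l$ with $l,l+1\in B$.

**Lemma 4 (Moving Gaps).** Take a pattern through at most two attention layers that is homogeneous on $B$. Let $f$ have degree at most two in the frozen states of tokens that lie outside $B$ or are endpoints of $B$. Let $\mathcal L$ be a set of $162$ gaps of $B$. For each monomial of $f$, there is a monomial of $f$ that uses no gaps of $B$ outside $\mathcal L$ and has the same exponents on all variables that are not gaps of $B$.

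*Proof.* Write the monomial as $\mathfrak m\,g_{l_1}^{a_1}\cdots g_{l_e}^{a_e}$, where $l_1<\dots<l_e$ index the gaps of $B$ that it uses. Since $\deg f\le18$, we have $e\le18$.

To read off its coefficient, set the other gaps of $B$ to zero. This creates $e+1$ groups whose sizes are affine in $(l_1,\dots,l_e)$. The group values and outside inputs are linear forms in the remaining variables, with coefficients independent of the $l$'s. The endpoints of $B$ lie in the first and last groups. By Lemma 3, the coefficient is a polynomial of degree at most $8$ in $(l_1,\dots,l_e)$, and this polynomial is nonzero.

Choose $e$ successive blocks of nine indices from $\mathcal L$. The polynomial cannot vanish on their product. ∎

Let $\mathcal X=\{0<x_1\le\dots\le x_n<1\}$, and let $\mathcal F(B)\subseteq\mathcal X$ be the face on which the tokens of $B$ are equal. Let $\mathbb K$ be the countable field generated by the weights. A point of $\mathcal F(B)$ is *generic* if its free coordinates are algebraically independent over $\mathbb K$. Such points are dense in the face.

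Write $B^\circ$ for $B$ with $162$ tokens removed from each end. Say that $B$ *survives* an initial segment if some pattern for that segment is homogeneous on $B$ and valid on a relatively open set $U\subseteq\mathcal X$ meeting $\mathcal F(B)$. Subintervals of $B$ then survive too.

**Lemma 5 (Trimming).** Suppose $B$ survives a segment with at most two attention layers, and $B^\circ\neq\emptyset$.

1. Let $f$ have degree at most two in the frozen states of a set of tokens, at most one of which lies in $B$. Then $f\equiv0$, or $f$ is nonzero at every generic point of $\mathcal F(B^\circ)$.
2. $B^\circ$ survives any number of further MLP layers.

*Proof.* Let $i$ be the token in $B$, or an endpoint of $B$ if there is none. Suppose $f\not\equiv0$. If $B\cap[1,i]$ contains a gap of $B^\circ$, apply Lemma 4 to it with the first $162$ gaps of $B$. Then do the same for $B\cap[i,n]$ with the last $162$ gaps. We obtain a monomial containing no gap of $B^\circ$, which proves part 1.

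For part 2, choose a generic $x^*\in U\cap\mathcal F(B^\circ)$. Switch on the new gates whose arguments are positive at $x^*$. Each new frozen argument is linear in one state from the end of the old segment. By part 1, it is identically zero or nonzero at $x^*$. So the pattern is valid near $x^*$. It is homogeneous on $B^\circ$ because equal tokens have equal true states. ∎

Now suppose that the transformer squares at a length $n\ge1200(M+1)$.

**First attention layer.** The embedding and initial MLPs are affine on some open subinterval of $(0,1)$. There each score is a function $\beta(x_i,x_s)$ that is affine in each argument. If $\beta(t,t)\equiv0$, then $\beta=c(x_i-x_s)$. Choose $t$ in the interval so that all other heads have $\beta(t,t)\ne0$. A neighborhood of $(t,\dots,t)$ shows that $[n]$ survives this layer.

By Lemma 5, $B_1=[n]^\circ$ survives up to the second attention layer. Define

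$$F_i=\sum_{s<i}(x_i-x_s),\quad G_i=\sum_{s<i}(x_i-x_s)x_s,\quad p=\Big(\sum_sx_s,\sum_sx_s^2\Big),\quad u_i=(1,x_i,F_i,G_i)^\top.$$

Each frozen first-layer head sums over no keys, all keys, the keys $s<i$, or the keys $s>i$. Its values are affine in $x_s$. Hence the state of $i\in B_1$ entering the second attention layer is $\Gamma(p)u_i$, for a polynomial matrix $\Gamma$ over $\mathbb K$ that does not depend on $i$.

**Second attention layer.** Choose a generic $x^*\in U\cap\mathcal F(B_1)$. At $x^*$, the vectors $\zeta_i=(x_i,F_i,G_i,p)$ for $i\in B_1$ have a common value $\zeta^*$. On this face, let $t$ denote the common value of the tokens in $B_1$. The Jacobian of $\zeta_i$ with respect to $(t,x_1,x_2,x_{n-1},x_n)$ is block triangular, with determinant

$$4(x_2-x_1)(x_n-x_{n-1})\not\equiv0 .$$

So the five coordinates of $\zeta^*$ are algebraically independent over $\mathbb K$.

On $B_1\times B_1$, a head has score $u_i^\top\Omega(p)u_s$ for a polynomial matrix $\Omega$. If $\Omega+\Omega^\top\not\equiv0$, the diagonal score is a nonzero polynomial in $\zeta_i$. All scores in $B_1\times B_1$ then have one strict sign near $x^*$.

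Otherwise the score is antisymmetric and equals $(u_i-u_s)^\top\Omega(p)u_s$. For $s<i$, direct expansion gives

$$F_i-F_s=\sum_{l=s}^{i-1}l\,g_l,$$

$$G_i-G_s=x_s(F_i-F_s)-F_s(x_i-x_s)+\sum_{s<k<i}(x_i-x_k)(x_k-x_s).$$

On $\mathcal X$, the score therefore has the form

$$(x_i-x_s)\big(c_1(\zeta_s)+c_2(\zeta_s)\lambda+c_3(\zeta_s)\rho\big),\qquad \lambda\in[s,i-1],\quad 0\le\rho\le n(x_i-x_s),$$

where $c_1,c_2,c_3$ are polynomials over $\mathbb K$ that depend only on the head.

If $c_1\equiv c_2\equiv0$, these scores have one weak sign near $x^*$. In the remaining case, $c_1(\zeta^*)+c_2(\zeta^*)\lambda$ has at most one root $\lambda$. The $M$ heads give at most $M$ roots in total. Some interval $B_2\subseteq B_1$ has no root in its convex hull and satisfies

$$|B_2|\ge\frac{n-324-M}{M+1}\ge825 .$$

Since $\rho\to0$ as $x\to x^*$, the gates in $B_2\times B_2$ admit statuses that satisfy (H2) and are valid near $x^*$.

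Within this neighborhood, choose a generic point of $\mathcal F(B_2^\circ)$. Set all remaining gates of the layer according to their signs there. Each involves at most one token of $B_2$, so Lemma 5(1) makes the pattern valid nearby. It is homogeneous on $B_3=B_2^\circ$.

By Lemma 5(2), $B_4=B_3^\circ$ survives up to the third attention layer, on some set $U$. Moreover, $|B_4|\ge825-648=177$.

**Third attention layer.** Let $q$ be the first token of $B_4$, and let $B_5=[q,q+14]$. At least $162$ gaps of $B_4$ lie to the right of those of $B_5$. Successively choose generic points

$$x^{(r)}\in U\cap\mathcal F([q+r,q+14]),\qquad r=0,\dots,14.$$

Take each so close to its predecessor that all nonzero third-layer scores keep their signs. The last point $x^{(14)}$ is generic in $\mathcal X$.

Fix a head, and let $P_s$ be its frozen score at $(q,s)$. If $P_s\equiv0$ for all $s\in B_5$, switch these gates off. Otherwise let $s=q+r$ be the first index in $B_5$ with $P_s\not\equiv0$. Apply Lemma 4 to $B_4\cap[s,n]$, with $\mathcal L$ to the right of $B_5$. It shows that $P_s(x^{(r)})\ne0$.

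At $x^{(r)}$, the tokens $s,\dots,q+14$ are equal. Their scores thus share one strict sign, which persists to $x^{(14)}$. The earlier scores in $B_5$ vanish identically. Hence one status for all gates $(q,s')$ with $s'\in B_5$ is valid near $x^{(14)}$.

Set the other gates of query $q$, and the later MLP gates of token $q$, by their signs at $x^{(14)}$. By genericity, these statuses are valid nearby. The frozen output at $q$ equals $x_q^2$ on an open set, and hence as a polynomial.

Complete the pattern by copying the statuses of $q$, from the third attention layer onward, to all other queries and tokens. This leaves the frozen output at $q$ unchanged and makes the pattern homogeneous on $B_5$.

**Contradiction.** Give the first $k$ tokens of $B_5$ the value $a$ and all other tokens the value $0$. By Lemma 3, the frozen output at $q$ is a polynomial $\Theta(k,a)$ of degree at most $13$ in $k$. It equals $a^2$ for $k=1,\dots,14$, so $\Theta(0,a)=a^2$. But Lemma 3 says that $\Theta(0,a)$ is affine in $a$.

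This proves the head bound. A transformer with at most two attention layers can be padded with empty attention layers so that $M=0$, which gives the second claim. ∎

### C.6 Proof of Theorem 4

**Part 1.** Fix $a\in(0,1)$ transcendental over the field $\mathbb K$ generated by the weights. Run the transformer on two tokens with values $a$ and $0$, weighting their keys by $\alpha$ and $1-\alpha$. For $\alpha=k/n$, this reproduces the input with $k$ copies of $a$ and $n-k$ zeros.

Each layer now has at most $4W$ gates. With the earlier layers frozen, the gate arguments in layer $t$ have degree at most $3^{t-1}-1$ in $\alpha$. So this layer divides each interval of validity into at most $4W\,3^{t-1}$ closed intervals. In total, at most $(4W)^T3^{T(T-1)/2}$ intervals cover $[0,1]$.

On each interval, the first token's output is a frozen polynomial $\Theta(\alpha,a)$ of degree less than $3^T$ in $\alpha$. As in Lemma 3, $\Theta(0,\cdot)$ is affine over $\mathbb K$, so $\Theta(0,a)\ne a^2$. Each interval thus contains at most $3^T$ solutions of $\Theta(\alpha,a)=a^2$. If $n\in S$, all of $1/n,\dots,n/n$ are solutions, and the bound follows.

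**Part 2.** Finiteness follows from part 1. Repeating every token equally often leaves the outputs unchanged, so $S$ is closed under divisors. The zero network gives $S=\emptyset$.

Let $S\ne\emptyset$ be finite and closed under divisors. Theorem 1, applied at a common multiple of its elements, gives a transformer that squares at every length in $S$. Put

$$P(t)=\prod_{m\in S}\prod_{j=1}^{m-1}\Big(t-\frac jm\Big)=\sum_kP_kt^k,\qquad u^{(0)}=x,\qquad u_i^{(k+1)}=\frac1n\sum_s\sigma\big(u^{(k)}_i-u^{(k)}_s\big).$$

Let $v$ be $\sum_kP_ku^{(k)}$ minus its mean over tokens. Attention computes $v$ with weights independent of $n$.

On a sorted input, $u^{(k)}$ has gaps $(l/n)^kg_l$, so $v$ has gaps $P(l/n)g_l$. If $n\in S$, then $v\equiv0$. If $n\notin S$, then $n\geq2$ and $P(1/n)\ne0$, since $n$ divides no element of $S$. In that case $v\not\equiv0$.

Add $cv$ to the output. For each $n\notin S$, at most one real $c$ makes the result square at length $n$. Choose $c$ outside this countable set. ∎

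### C.7 Proof of Theorem 5

Process the finitely many ReLU gates in order. If the argument of a gate is positive somewhere on the current open set, shrink the set so that it is positive throughout. Otherwise the gate is zero there. We end with a nonempty open set on which every MLP can be frozen.

The frozen network is real analytic on the whole input space, because Softmax denominators never vanish. Its output entry therefore equals the given polynomial everywhere.

Each Softmax head returns a convex combination of linear functions of the states, and each frozen MLP is linear. Hence the frozen output is $O(1+\|Z\|)$. A polynomial with this growth is affine. ∎
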